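# The Price of Censoring in Temporally-Consistent Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the statistical advantage of temporally-consistent survival regression (TCSR) over landmarking can be guaranteed. We consider finite Markov chains, independent censoring and correctly specified separable logistic hazard models, and we compare the asymptotic variances of the coefficients at horizon $k$. For every censoring law with unbounded support, we find the worst-case variance ratio up to absolute constants. It is governed by the numerical radius of a weighted shift built from the dropout probabilities. Among these laws, TCSR is at least as efficient as landmarking on all instances if and only if censoring is memoryless. An arbitrarily small amount of dropout at one late visit can make TCSR worse by a factor exponential in $k$. When the censoring law is known, a reweighting brings the worst-case ratio down to one, which no regular estimator can improve.

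## 1 Introduction

In dynamic survival analysis, we predict the time to an event from a state that is measured repeatedly. The standard method, landmarking, regresses the observed remaining lifetime on each recorded state [2]. Maystre and Russo [1] proposed to regress on the model's own prediction at the next state instead. Their algorithm, TCSR, converges in finitely many steps for non-degenerate models with separate parameters at each horizon. Their experiments, which use a Cox model, show that it can need far fewer samples than landmarking.

Censoring appears to favor TCSR. Landmarking needs $k$ further steps of follow-up to learn from a state at horizon $k$, whereas TCSR needs one. This raises a question: if the Markov assumption and the hazard model are both correct, is TCSR always the better estimator, and if not, how much can it lose?

We answer this for finite chains, separable logistic models and independent censoring. Let $R_k$ be the worst-case ratio of the asymptotic variance of TCSR to that of landmarking at horizon $k\ge2$. For censoring laws with unbounded support, we prove that

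$$
\tfrac14\,\Gamma_k\,\rho^{2(k-1)}\;\le\;R_k\;\le\;16\,\Gamma_k\,\rho^{2(k-1)}. \tag{1}
$$

Both quantities depend only on the censoring law. The factor $\Gamma_k\le1$ accounts for the observations that landmarking cannot use. The factor $\rho\ge1$ measures how much TCSR can amplify an error from one horizon to the next.

Under memoryless censoring, including no censoring, the two effects cancel and TCSR is never worse. Otherwise the loss can be large. If subjects drop out only at visit $m$, then $R_k\le2$ for all $k$ when the dropout probability is at most $1/(m+1)$, and $R_k$ grows exponentially when it is larger. In the latter case, there is a fixed two-feature instance on which $N$ sequences give landmarking uniformly consistent estimates up to a horizon of order $\log N$, while the largest error of TCSR stays bounded away from zero.

**Organization of the paper.** Section 2 defines the estimators. Section 3 establishes (1) and presents the reweighting. Section 4 works out examples, and Section 5 lists open questions. Complete proofs are in Appendix A.

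### 1.1 Related work

TCSR has been extended to deep models with target networks [3] and to continuous-time multi-state models, where Escobar-Bach et al. [4] bound the risk of estimators built from estimated transition probabilities. Neither work gives a theoretical efficiency comparison with landmarking.

The closest positive results concern policy evaluation in reinforcement learning (RL). Grünewälder and Obermayer [5] compare temporal-difference (TD) and Monte Carlo estimation, and Cheikhi and Russo [6] quantify the advantage of TD exactly. Both use tabular representations and complete trajectories. Hao et al. [7] prove that linear fitted Q-evaluation is efficient when the function class is closed under Bellman backups. Our upper bounds allow arbitrary features and censoring, and require only that the true hazards lie in the model.

On the negative side, it is well known that bootstrapping can amplify errors when the sampling distribution does not match the dynamics [8]. This causes exponential lower bounds in offline RL [9], exponential variance for unstable fitted Q-iteration [10], and divergence under reweighting of on-policy data [11]. Our example uses the same mechanism. What is new is the exact worst-case rate when independent censoring is the only source of mismatch, measured against a direct estimator on the same data. Our reweighting is in the spirit of emphatic TD [12].

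The facts we need about $\rho$ belong to the classical theory of weighted shifts [14, 15], chain sequences [16] and oscillation [17]. We include short proofs and claim no novelty for them. One step of our upper bound is a form of Berger's power inequality [18].

## 2 Preliminaries

A Markov chain moves on a finite set $\mathcal X$ until it reaches a terminal state $\varnothing\notin\mathcal X$ at time $T$. As in [1], $f(k|x)$, $S(k|x)$ and $h(k|x)$ are the mass, survival and hazard functions of $T$ given $x_0=x$. We write $d_\ell(x)=\mathbf P[x_\ell=x]$ for $x\in\mathcal X$, and $\sigma$ for the logistic function.

**Censoring.** We observe $N$ independent sequences $(x_0,\dots,x_{\min(T,C)})$, where $C\in\{1,2,\dots,\infty\}$ is independent of the chain. Let $G(t)=\mathbf P[C\ge t]$. Unless stated otherwise, $G(t)>0$ for all finite $t$. The retention and dropout probabilities at visit $\ell\ge1$ are

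$$
\gamma_\ell=G(\ell+1)/G(\ell),\qquad c_\ell=1-\gamma_\ell .
$$

Censoring is *memoryless* if $\gamma_\ell$ is constant.

**Assumption A1** (Correct separable model). *For $k\le K$, the model is $h_\theta(k|x)=\sigma(\phi_{x,k}^\top\theta_k)$, with unconstrained blocks $\theta_1,\dots,\theta_K$. There is a $\theta^\star$ such that $h_{\theta^\star}(k|x)=h(k|x)$ for all $x\in\mathcal X$ and $k\le K$.*

Let $\nu_k(x)=S(k-1|x)\,h(k|x)[1-h(k|x)]$, and define

$$
I_k=\sum_{\ell\ge0}G(\ell+k)\sum_x d_\ell(x)\,\nu_k(x)\,\phi_{x,k}\phi_{x,k}^\top .
$$

Let $J_k$ be the same sum with $G(\ell+1)$ in place of $G(\ell+k)$.

**Assumption A2** (Identifiability). *Each $I_k$ is positive definite.*

An *instance* is a chain, an initial distribution and a collection of features that satisfy A1–A2.

### 2.1 Two estimators

Landmarking fits $\theta_k$ by logistic regression of $\mathbf 1\{T=\ell+k\}$ on $\phi_{x_\ell,k}$, over all sequences and all $\ell$ with $\min(T,C)\ge\ell+k$.

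For a separable model, the fixed point of TCSR [1, Algorithm 1] is found by solving, successively for $k=1,\dots,K$,

$$
\sum_{\text{sequences}}\ \sum_{\ell<\min(T,C)}\omega_{\ell,k}\,\phi_{x_\ell,k}\,\delta_k(\theta;x_\ell,x_{\ell+1})=0, \tag{2}
$$

with $\omega_{\ell,k}=1$ and

$$
\delta_k(\theta;x,x')=f_\theta(k-1|x')-S_\theta(k-2|x')\,h_\theta(k|x).
$$

Here the remaining lifetime from $\varnothing$ is zero, and $S_\theta(-1|\cdot)=1$. We will use other weights $\omega$ in Section 3.3.

Both estimators are asymptotically normal (Appendix A.1). Let $V_k^{\rm LM}$ and $V_k^{\rm TC}$ be the covariances of the limit laws of $\sqrt N(\hat\theta_k-\theta_k^\star)$. Our object of study is

$$
R_k=\sup_{\text{instances}}\ \sup_{a\ne0}\ \frac{a^\top V_k^{\rm TC}a}{a^\top V_k^{\rm LM}a}.
$$

## 3 Worst-case efficiency

For finitely supported sequences $v,v'$ indexed by $\ell\ge0$, let

$$
W(v,v')=\sum_{\ell\ge0}\frac{v(\ell)\,v'(\ell+1)}{\sqrt{\gamma_{\ell+1}}},
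$$

and define

$$
\rho=\sup_{\|v\|_2=1}W(v,v),\qquad \Gamma_k=\sup_{\ell\ge0}\frac{G(\ell+k)}{G(\ell+1)} .
$$

Thus $\rho$ is the numerical radius of the shift with weights $\gamma_\ell^{-1/2}$. Long constant vectors show that $\rho\ge1$.

We first construct hard instances (Section 3.1), then show that no instance is much harder (Section 3.2), and finally remove the loss (Section 3.3).

### 3.1 A chain on which TCSR amplifies noise

The states are pairs $(\ell,s)$ with $0\le\ell\le L$ and $s=\pm1$. The chain starts at $(0,s)$ with a uniform sign. At each step it terminates with probability $\eta\in(0,1)$, and otherwise moves to $(\min(\ell+1,L),s)$. The features are

$$
\phi_{(\ell,s),j}=\big(1,\ s\,z_j(\ell)\big). \tag{3}
$$

Writing $\theta_j=(\alpha_j,\beta_j)$, the model is correct with $\alpha_j^\star=\operatorname{logit}\eta$ and $\beta_j^\star=0$. We can think of the second feature as a biomarker with no effect on survival.

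At horizon one, TCSR finds a spurious effect of order $N^{-1/2}$. Each later regression inherits that error and rescales it. The last state of a censored sequence supplies a target but is never an input to a regression, and a suitable profile $z$ exploits this imbalance at every horizon.

**Proposition 1.** *For all $k\ge2$, we have $R_k\ge\frac14\Gamma_k\rho^{2(k-1)}$. If instead $C$ has a finite largest value $L$, then $R_k=\infty$ for $2\le k\le L$. Both statements hold for instances of the form (3), with any fixed $\eta$.*

*Sketch of proof.* Given finitely supported unit vectors $v_1,\dots,v_k$, we choose profiles for which the variance ratio of $\hat\beta_k$ is exactly

$$
\Big(\sum_\ell v_k(\ell)^2\,\frac{G(\ell+k)}{G(\ell+1)}\Big)\prod_{j=2}^kW(v_j,v_{j-1})^2 . \tag{4}
$$

We let $v_1=\dots=v_{k-1}$ nearly attain $\rho$, and choose $v_k$ to balance the two factors. $\square$

### 3.2 A matching upper bound

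**Proposition 2.** *If $\rho<\infty$, then $R_k\le16\,\Gamma_k\rho^{2(k-1)}$. The constant 16 can be replaced by 2 if $\rho=1$, and by 1 if censoring is memoryless.*

*Sketch of proof.* The variance of a survival residual splits into a part revealed by the next transition and a part revealed later. The first is the noise that enters TCSR, and only the second can propagate between horizons. We weight the visits so that this accounting telescopes. Separability then removes the remaining cross term. $\square$

Under memoryless censoring, $\Gamma_k=\gamma^{k-1}$ and $\rho=\gamma^{-1/2}$, so the bound equals one.

**Corollary 3.** *Among censoring laws with unbounded support, $V_k^{\rm TC}\preceq V_k^{\rm LM}$ holds for all instances and horizons if and only if censoring is memoryless.*

The upper bounds also apply to the cross-entropy loss used in [1]. To second order, the excess loss is a sum of nonnegative quadratic forms, one for each block $\hat\theta_k-\theta_k^\star$. The mean of its rescaled limit law is therefore monotone in the matrices $V_k$.

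### 3.3 Reweighted temporally-consistent regression

Suppose that $G$ is known. We solve (2) with the weights

$$
\omega_{\ell,k}=G(\ell+k)/G(\ell+1). \tag{5}
$$

This requires only one additional factor in the regression weights of TCSR. With a fixed follow-up $C=L$, it amounts to discarding, at horizon $k$, the transitions with $\ell+k>L$.

**Proposition 4.** *Let $G$ be any censoring law with $G(K)>0$, possibly of bounded support.*

*a) On every instance, the estimator with weights (5) has asymptotic covariance at most $V_k^{\rm LM}$ at each horizon $k\le K$.*

*b) For each $k\le K$, there is an instance on which every regular estimator of $\theta_k$ has asymptotic variance at least $V_k^{\rm LM}$.*

The best possible worst-case ratio is therefore one, and (1) measures the distance of TCSR from that optimum.

### 3.4 Connections to RL

Separable TCSR is a form of fixed-horizon TD [13], and landmarking is its Monte Carlo counterpart. In the survival setting, Corollary 3 extends the tabular dominance of TD [6] to arbitrary features. The weights (5) explain the role of memorylessness: in that case they do not depend on $\ell$, so they cancel from (2).

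## 4 Examples

### 4.1 How much dropout is safe?

Suppose that a positive fraction $G(\infty)$ of subjects is never censored. Then $\Gamma_k=1$, and censoring inflates the covariance of landmarking by at most $1/G(\infty)$ at every horizon. For TCSR there are two regimes.

**Proposition 5.** *Let $G(\infty)>0$. If $\rho=1$, then $R_k\le2$ for all $k$. If $\rho>1$, then $R_k$ grows exponentially. Moreover:*

*a) If dropout occurs only at visit $m$, then $\rho=1$ if and only if $c_m\le1/(m+1)$.*

*b) If $c_\ell\le1/(4\ell^2)$ for all $\ell$, then $\rho=1$. If $\liminf_\ell\ell^2c_\ell>1/4$, then $\rho>1$.*

For example, losing 5% of subjects at visit 20, and nobody at any other visit, is enough for exponential growth.

The growth can be fast. Suppose that $c_1=3/4$ and that there is no later dropout. Normalized truncations of $v=(\frac12,3^{-1/2},3^{-1},3^{-3/2},\dots)$ give $\rho^2\ge4/3$. Hence $R_{50}>3\times10^5$, although this censoring costs landmarking at most a factor of four.

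### 4.2 Horizons that grow with the sample

So far the horizon has been fixed as $N\to\infty$. The amplification also affects the exact, nonlinear estimator when the two grow together.

**Proposition 6.** *Let $G(\infty)>0$ and $\rho>1$. There are a fixed chain, two features that do not depend on the horizon, and constants $\kappa,\varepsilon>0$ with the following properties. Assumptions A1–A2 hold for every $K$. For $K=\lceil\kappa\log N\rceil$,*

$$
\max_{k\le K}\|\hat\theta_k^{\rm LM}-\theta_k^\star\|\xrightarrow{\ \mathbf P\ }0,
\qquad
\mathbf P\Big[\max_{k\le K}\|\hat\theta_k^{\rm TC}-\theta_k^\star\|>\varepsilon\Big]\to1 .
$$

*With probability tending to one, the longest observed sequence is longer than $K$.*

The default horizon suggested in [1] is the length of the longest sequence. It therefore includes the horizons at which TCSR fails.

### 4.3 Separability is needed

Corollary 3 does not extend to the Cox model, even without censoring. Consider a chain that starts uniformly on $s=\pm1$, terminates with probability $\eta$ at each step, and otherwise flips its sign. We fit $h_\theta(k|s)=\sigma(\alpha_k+\beta s)$ with $K=2$. By symmetry, $\beta$ decouples from the intercepts to first order.

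Let $\epsilon_t=\mathbf 1\{T=t\}-\eta\mathbf 1\{T\ge t\}$ and $s_\ell=(-1)^\ell s_0$. The landmarking score for $\beta$ is $\sum_\ell s_\ell(\epsilon_{\ell+1}+\epsilon_{\ell+2})=s_0\epsilon_1$. It has variance $\eta(1-\eta)$ and expected derivative $-(1-\eta)(2-\eta)$. The TCSR estimating function $\sum_{\ell<T}s_\ell(\delta_1+\delta_2)$ has variance $1-\eta$ and expected derivative $-(1-\eta)(3-2\eta)$. For the consistent fixed point of TCSR, the variance ratio is thus

$$
\frac{(2-\eta)^2}{\eta\,(3-2\eta)^2},
$$

which is unbounded as $\eta\to0$.

## 5 Conclusion & future work

For correct separable models under independent censoring, the dropout pattern determines whether temporal consistency is statistically safe. Convergence of the algorithm does not protect against exponential inefficiency, but reweighting does. Our lower bounds are worst-case statements and do not contradict the empirical gains in [1].

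Three questions remain open. The first is the optimal constants in (1). The second concerns quantities that combine horizons, such as $S(k|x)$, which our blockwise comparison does not cover. The third is how the rate $\rho$ changes for multistep targets or state-dependent censoring.

## A Proofs

Section A.1 computes the asymptotic variances, Section A.2 collects facts about $\rho$, and Section A.3 proves the results of the main text.

### A.1 Asymptotic variances

Each estimator solves equations that are smooth in $\theta$ and linear in finitely many weighted counts. One sequence contributes at most $T$ to each count, and $T$ has geometric tails because $h(1|x)>0$ for all $x$. As we compute below, the population equations vanish at $\theta^\star$, and their Jacobian is block triangular with negative definite diagonal blocks. The implicit function theorem gives a root that is smooth in the counts. Each block minimizes a strictly convex loss given the earlier blocks, so this root is the estimator with probability tending to one. The delta method justifies the linearizations that follow.

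Define the residual $e_k(x,t)=\mathbf 1\{t=k\}-h(k|x)\mathbf 1\{t\ge k\}$. Given $x_0=x$, the variable $e_k(x,T)$ has mean zero and variance $\nu_k(x)$. If $\ell'\le\ell$ and $\ell'+j<\ell+i$, then on $\{T>\ell\}$,

$$
\mathbf E\big[e_j(x_{\ell'},T-\ell')\,e_i(x_\ell,T-\ell)\,\big|\,x_0,\dots,x_\ell\big]=0. \tag{6}
$$

Indeed, the first factor equals $-h(j|x_{\ell'})$ whenever the second is nonzero.

**Landmarking.** The score of one sequence is

$$
\sum_\ell\mathbf 1\{T>\ell,\ C\ge\ell+k\}\,\phi_{x_\ell,k}\,e_k(x_\ell,T-\ell).
$$

By (6), its terms are uncorrelated, so its covariance is $I_k$. Its expected derivative is $-I_k$. Hence $V_k^{\rm LM}=I_k^{-1}$.

**Weighted TCSR.** We treat two families of weights together. The first is $\omega_{\ell,j}=\tau^{j-1}$ with $0<\tau\le1$. It rescales each equation in (2) by a constant, so it yields ordinary TCSR. The second is (5). Let $H_j=\tau^{j-1}J_j$ in the first case and $H_j=I_j$ in the second. Visits with $G(\ell+1)=0$ contribute zero throughout.

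For parameter vectors $u,y$, write $u_j(x)=\phi_{x,j}^\top u_j$ and $\langle u,y\rangle=\sum_ju_j^\top H_jy_j$, with norm $\|\cdot\|$. Fix $\ell$. The weights are non-increasing in $j$, so there is an independent variable $Z$ with $\mathbf P[Z\ge j]=\omega_{\ell,j}$. Define

$$
Y=\sum_{j\le K}\mathbf 1\{Z\ge j\}\,u_j(x_0)\,e_j(x_0,T),
$$

$$
Y'=\mathbf 1\{x_1\ne\varnothing\}\sum_{i\le K}\mathbf 1\{Z\ge i+1\}\,y_i(x_1)\,e_i(x_1,T-1).
$$

Let $\xi=\mathbf E[Y|x_0,x_1]=\sum_j\omega_{\ell,j}u_j(x_0)\delta_j(\theta^\star;x_0,x_1)$. Write $\mathbf E_\ell[\cdot]=G(\ell+1)\sum_xd_\ell(x)\,\mathbf E[\,\cdot\,|x_0=x]$, and set

$$
\zeta_\ell(u)^2=\mathbf E_\ell[\xi^2],\qquad
n_\ell(u)^2=\mathbf E_\ell[Y^2]=G(\ell+1)\sum_{x,j}d_\ell(x)\,\omega_{\ell,j}\,\nu_j(x)\,u_j(x)^2 .
$$

The last equality follows from (6), and it gives $\|u\|^2=\sum_\ell n_\ell(u)^2$. Finally, define a linear map $B$ by $\langle Bu,y\rangle=\sum_\ell\mathbf E_\ell[YY']$.

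**Lemma 7.** *The map $B$ sends vectors supported on blocks $\le k$ to vectors supported on blocks $\le k-1$. Let $g$ have the single nonzero block $g_k=H_k^{-1}a$, and let $u=\sum_{i=0}^{k-1}B^ig$. Then the asymptotic variance of $a^\top\hat\theta_k$ is $\sum_\ell\zeta_\ell(u)^2$. Moreover, for all $u$ and $y$,*

$$
\langle Bu,y\rangle\le\sum_{\ell\ge0}b_{\ell+1}\sqrt{n_\ell(u)^2-\zeta_\ell(u)^2}\;\,n_{\ell+1}(y), \tag{7}
$$

*where $b_\ell=\sqrt{\tau/\gamma_\ell}$ for the first family (when $G>0$), and $b_\ell=1$ for the second.*

*Proof.* Pair the equations (2) with a vector $u$. At $\theta^\star$, one sequence contributes a sum of martingale differences, since $\mathbf E[\xi|x_0]=0$. The variance of this sum is $\sum_\ell\zeta_\ell(u)^2$.

For a remaining lifetime $t$ from $x'\ne\varnothing$, the model's score in direction $y$ is $\sum_iy_i(x')e_i(x',t)$. The derivative of $\delta_j(\theta;x,x')$ at $\theta^\star$ in direction $y$ is therefore

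$$
-S(j-2|x')\,h(j|x)[1-h(j|x)]\,y_j(x)+\mathbf 1\{x'\ne\varnothing\}\sum_iy_i(x')\,\mathbf E\big[e_j(x,T)\,e_i(x',T-1)\,\big|\,x_1=x'\big].
$$

The first term averages over $x'$ to $-\nu_j(x)y_j(x)$. By (6), only indices $i<j$ contribute to the second. For these, $\mathbf P[Z\ge j,\ Z\ge i+1]=\omega_{\ell,j}$. This proves the claim about supports, and it shows that the expected derivative of the paired equations is $-\langle u-Bu,y\rangle$. For the stated $u$, we have $u-Bu=g$ and $\langle g,y\rangle=a^\top y_k$, which gives the variance formula.

Since $\mathbf E[Y'|x_0,x_1]=0$, the Cauchy–Schwarz inequality yields

$$
\mathbf E_\ell[YY']=\mathbf E_\ell[(Y-\xi)Y']\le\sqrt{n_\ell(u)^2-\zeta_\ell(u)^2}\ \sqrt{\mathbf E_\ell[Y'^2]} .
$$

By (6) again,

$$
\mathbf E_\ell[Y'^2]=G(\ell+1)\sum_{x,i}d_{\ell+1}(x)\,\omega_{\ell,i+1}\,\nu_i(x)\,y_i(x)^2=b_{\ell+1}^2\,n_{\ell+1}(y)^2 .
$$

Summing over $\ell$ proves (7). $\square$

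### A.2 Certificates for the numerical radius

An *$r$-certificate* is a sequence $q_0,q_1,\ldots\in(0,1]$ such that

$$
1/\gamma_\ell\le4r^2q_{\ell-1}(1-q_\ell)\qquad\text{for all }\ell\ge1. \tag{8}
$$

Because $\gamma_\ell\le1$, all of its terms are at least $1/(4r^2)$.

**Lemma 8.** *If an $r$-certificate exists, then $\rho\le r$. If $\rho<\infty$, there is a $\rho$-certificate with $q_0=1$ and equality in (8). Every $1$-certificate is non-increasing with limit $1/2$.*

*Proof.* By (8), $v(\ell-1)v(\ell)/\sqrt{\gamma_\ell}\le r\,[q_{\ell-1}v(\ell-1)^2+(1-q_\ell)v(\ell)^2]$. Summing proves the first claim.

For the second, put $a_\ell=1/(2\rho\sqrt{\gamma_\ell})$, $q_0=1$ and $q_\ell=1-a_\ell^2/q_{\ell-1}$. The form $F(v)=\|v\|_2^2-W(v,v)/\rho$ is nonnegative. Suppose that $q_L$ is the first non-positive term. For $v$ supported on $\{0,\dots,L\}$,

$$
F(v)=\sum_{\ell=1}^Lq_{\ell-1}\Big(v(\ell-1)-\frac{a_\ell\,v(\ell)}{q_{\ell-1}}\Big)^2+q_L\,v(L)^2 .
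$$

Take $v(L)=1$ and choose the earlier entries so that the squares vanish. Appending $v(L+1)=a_{L+1}$ gives $F(v)=q_L-a_{L+1}^2<0$, a contradiction.

Finally, a $1$-certificate satisfies $1/4\le q_\ell\le1-1/(4q_{\ell-1})\le q_{\ell-1}$. Its limit $q$ obeys $4q(1-q)\ge1$, so $q=1/2$. $\square$

### A.3 Proofs of the main results

**Proof of Proposition 1** (lower bound). Consider the instance (3). For $\ell<L$, the expected number of observed transitions out of the states $(\ell,\pm1)$ is $\mu(\ell)=G(\ell+1)(1-\eta)^\ell$. Assume that either $z_j(L)=0$ for all $j$, or $G(L+1)=0$.

For $j\ge2$, we have $\delta_j=0$ if $x'=\varnothing$, and otherwise

$$
\delta_j=S_\theta(j-2|x')\,[h_\theta(j-1|x')-h_\theta(j|x)].
$$

The bracket vanishes at $\theta^\star$. These equations therefore add no first-order noise, and the derivative of $S_\theta$ plays no role. Symmetry in $s$ separates slopes from intercepts. Linearizing (2) gives

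$$
\hat\beta_j=r_j\hat\beta_{j-1}+o_{\mathbf P}(N^{-1/2}),\qquad
r_j=\frac{\sum_{\ell<L}\mu(\ell)\,z_j(\ell)\,z_{j-1}(\ell+1)}{\sum_{\ell<L}\mu(\ell)\,z_j(\ell)^2}. \tag{9}
$$

Suppose that $G>0$. Given unit vectors $v_j$ supported below $L$, set $z_j=v_j/\sqrt\mu$ there and $z_j(L)=0$. Then $r_j=W(v_j,v_{j-1})/\sqrt{1-\eta}$, and $\hat\beta_1$ has asymptotic variance $1/[\eta(1-\eta)]$. Hence the asymptotic variance of $\hat\beta_k$ under TCSR is

$$
\frac1{\eta(1-\eta)^k}\prod_{j=2}^kW(v_j,v_{j-1})^2 .
$$

The matrix $I_k$ is diagonal, with slope entry $\eta(1-\eta)^k\sum_\ell v_k(\ell)^2G(\ell+k)/G(\ell+1)$. This proves (4).

Now fix a unit vector $v\ge0$ with $w=W(v,v)$, and a coordinate vector $\mathbf 1_i$. Take $v_1=\dots=v_{k-1}=v$ and $v_k=(v+\mathbf 1_i)/\sqrt{2+2v(i)}$. Then

$$
v_k(i)^2=\frac{1+v(i)}2,\qquad W(v_k,v)^2\ge\frac{w^2}{2+2v(i)} .
$$

So (4) is at least $\frac14w^{2(k-1)}G(i+k)/G(i+1)$. Taking suprema over $v$ and $i$ proves the first statement.

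If $L$ is the largest value of $C$, take $K=k$, $z_j(\ell)=1$ for $\ell<L$, and $z_j(L)=t$. The matrices $I_j$ are positive definite, and neither they nor the variance of $\hat\beta_1$ depend on $t$. By (9), each $r_j\to\infty$ as $t\to\infty$. $\square$

**Proof of Proposition 2** (upper bound). Fix a $\rho$-certificate and use the weights $\tau^{j-1}$. Define

$$
Q(u)=\sum_\ell q_\ell\,n_\ell(u)^2,\qquad \Delta(u)=Q(u)-\sum_\ell q_\ell\,\zeta_\ell(u)^2 .
$$

Apply (7) with $y=Bu$, followed by (8) and Cauchy–Schwarz:

$$
\|y\|^4\le4\rho^2\tau\,\Delta(u)\,\big(\|y\|^2-Q(y)\big).
$$

If $y\neq0$, the last factor is positive. Using $Q(y)\ge0$ and $\|y\|^4\ge4Q(y)(\|y\|^2-Q(y))$, we obtain, for every $u$,

$$
\|Bu\|^2\le4\rho^2\tau\,\Delta(u),\qquad Q(Bu)\le\rho^2\tau\,\Delta(u). \tag{10}
$$

Let $g$ and $u=g+Bu$ be as in Lemma 7. We make two choices of $\tau$.

First take $\tau=\rho^{-2}$. The vectors $g$ and $Bu$ occupy different blocks, so $Q(u)=Q(g)+Q(Bu)$. The second inequality in (10) becomes $\sum_\ell q_\ell\zeta_\ell(u)^2\le Q(g)$. Since $\|g\|^2=\rho^{2(k-1)}a^\top J_k^{-1}a$, it follows that

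$$
V_k^{\rm TC}\preceq\frac{\sup_\ell q_\ell}{\inf_\ell q_\ell}\ \rho^{2(k-1)}J_k^{-1}.
$$

The prefactor is at most $4\rho^2$, and hence at most 16 when $\rho\le2$. By Lemma 8, it is at most 2 when $\rho=1$. Under memoryless censoring, $q_\ell\equiv1/2$ is a $\rho$-certificate and the prefactor is 1.

For $\rho>2$, take $\tau=1$. Iterating (10) gives $Q(B^ig)\le\rho^{2i}\|g\|^2$, and then $\|B^ig\|\le2\rho^i\|g\|$. Therefore

$$
a^\top V_k^{\rm TC}a\le\|u\|^2\le\frac{4\rho^{2(k-1)}}{(1-1/\rho)^2}\,\|g\|^2\le16\,\rho^{2(k-1)}\,a^\top J_k^{-1}a .
$$

Finally, $I_k\preceq\Gamma_kJ_k$ implies $J_k^{-1}\preceq\Gamma_kV_k^{\rm LM}$. $\square$

**Proof of Corollary 3** (memoryless censoring). Sufficiency follows from Proposition 2. If $\gamma_i\ne\gamma_j$, apply (4) with $k=2$ and $v_2=(\mathbf 1_{i-1}+\mathbf 1_{j-1})/\sqrt2$. Maximizing over $v_1$ gives

$$
R_2\ge\frac{\gamma_i+\gamma_j}2\cdot\frac{\gamma_i^{-1}+\gamma_j^{-1}}2>1. \qquad\square
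$$

**Proof of Proposition 4** (reweighting). For (a), apply (7) with $b_\ell=1$ and $y=Bu$. Cauchy–Schwarz gives $\|Bu\|^2\le\|u\|^2-\sum_\ell\zeta_\ell(u)^2$. For $u=g+Bu$, the two summands are orthogonal, so

$$
\sum_\ell\zeta_\ell(u)^2\le\|u\|^2-\|Bu\|^2=\|g\|^2=a^\top I_k^{-1}a .
$$

For (b), take a chain on $\{0,\dots,k\}$ that starts at $0$ and moves from $\ell$ to $\min(\ell+1,k)$ unless it terminates. It terminates with probability $\sigma(t)$ at state $k-1$, and $1/2$ elsewhere. Use horizons $j\le k$ and scalar features $\phi_{\ell,j}=\mathbf 1\{\ell+j=k\}$. For every $t$, this is an instance with $\theta_j^\star=t$ for all $j$.

The likelihood depends on $t$ only through one Bernoulli outcome, which is observed with probability $G(k)2^{-(k-1)}$. The Fisher information at $t=0$ is thus $G(k)2^{-(k+1)}=I_k$. By the convolution theorem [19, Theorem 8.8], in a model that is differentiable in quadratic mean with positive Fisher information, the limit law of any regular estimator has variance at least the inverse information. Here that bound is $I_k^{-1}=V_k^{\rm LM}$. $\square$

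**Proof of Proposition 5** (thresholds). The two regimes follow from Propositions 1 and 2, since $\Gamma_k=1$.

For (a), equality in (8) with $r=1$ and $q_0=1$ gives $q_\ell=(\ell+2)/(2\ell+2)$ for $\ell<m$, and

$$
q_m=1-\frac m{2\gamma_m(m+1)} .
$$

If $\rho=1$, Lemma 8 forces $q_m\ge1/2$, that is, $c_m\le1/(m+1)$. Conversely, under that condition, keeping the terms before $m$ and setting $q_\ell=1/2$ for $\ell\ge m$ gives a $1$-certificate.

For (b), the sequence $q_\ell=(\ell+1)/(2\ell+1)$ satisfies $4q_{\ell-1}(1-q_\ell)=(1-1/(4\ell^2))^{-1}$. This proves the first claim.

For the second claim, suppose that $\rho=1$. Take a $1$-certificate and put $t_\ell=2q_\ell-1$, which is non-increasing with limit zero. Since $1/\gamma_\ell\ge1+c_\ell$, (8) gives

$$
t_{\ell-1}-t_\ell\ge t_{\ell-1}t_\ell+c_\ell .
$$

By induction, $t_\ell\le1/(\ell+1)$, and by summation, $t_m\ge\sum_{\ell>m}(t_\ell^2+c_\ell)$. The finite number $A=\liminf\ell t_\ell$ therefore satisfies $A\ge A^2+\liminf\ell^2c_\ell$. Hence $\liminf\ell^2c_\ell\le1/4$. $\square$

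**Proof of Proposition 6** (growing horizon). Choose a finitely supported unit vector $v$ with $W(v,v)>1$, and use the instance of Proposition 1 with $v_j=v$ for all $j$. The factor in (9) is then a constant $r>(1-\eta)^{-1/2}$. Fix $r_0$ and $\kappa$ such that

$$
(1-\eta)^{-1/2}<r_0<r,\qquad \frac1{2\log r_0}<\kappa<\frac1{-\log(1-\eta)} .
$$

Then $r_0^K/\sqrt N\to\infty$ and $N(1-\eta)^K\to\infty$. The latter proves the claim about the longest sequence, since $\mathbf P[\min(T,C)>K]\ge G(\infty)(1-\eta)^K$.

*Landmarking.* For each state and each $k$, consider the number of landmarks at risk and the number of events. Both have mean of order $N(1-\eta)^k$, uniformly in $k$, and the ratio of the event mean to the at-risk mean is $\eta$. One sequence contributes at most $(T-k+1)_+$ to either count, and this variable has second moment $O((1-\eta)^k)$. By Chebyshev's inequality, the probability that some count with $k\le K$ exceeds a fixed relative error is

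$$
O\Big(\sum_{k\le K}\frac1{N(1-\eta)^k}\Big)\to0 .
$$

Thus all empirical hazards tend to $\eta$ uniformly, and the proportions of the states in each risk set stay bounded away from zero. Continuity of the logistic fit gives uniform consistency.

*TCSR.* Let $x^+$ be the non-terminal successor of $x$, and let $N_x$ count the observed transitions $x\to x^+$. Then $N_x/N\to\lambda_x^\star>0$. For $j\ge2$, dividing (2) by a positive factor gives

$$
\sum_x\lambda_x\,\phi_x\big[\sigma(\phi_{x^+}^\top\hat\theta_{j-1})-\sigma(\phi_x^\top\hat\theta_j)\big]=0,
\qquad
\lambda_x=\frac{N_x}N\prod_{i\le j-2}\frac{1-\sigma(\phi_{x^+}^\top\hat\theta_i)}{1-\sigma(\hat\alpha_i)} .
$$

If all $N_x$ are positive, this is a full-rank logistic regression with labels in $(0,1)$. It has a unique solution $\hat\theta_j=\Phi(\hat\theta_{j-1},\lambda)$, where $\Phi$ is smooth and does not depend on $j$.

We have $\Phi((\alpha,0),\lambda)=(\alpha,0)$ for all $\alpha$ and $\lambda$. At $((\operatorname{logit}\eta,0),\lambda^\star)$, the derivative of the output slope with respect to the input slope is $r$. Hence there are a neighborhood $U$ of that point and a constant $A$ such that, for inputs in $U$,

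$$
|\hat\beta_j|\ge r_0|\hat\beta_{j-1}|,\qquad|\hat\alpha_j-\hat\alpha_{j-1}|\le A\,|\hat\beta_{j-1}| . \tag{11}
$$

With probability tending to one, $\hat\alpha_1$ and all the ratios $N_x/N$ are within $\varepsilon$ of their limits. On this event, suppose that $|\hat\beta_j|\le\varepsilon$ for all $j\le K$. We show by induction that (11) holds for $2\le j\le K$.

If it holds at all steps before $j$, then $\sum_{i<j}|\hat\beta_i|\le\varepsilon r_0/(r_0-1)$. It follows that $\hat\alpha_{j-1}-\operatorname{logit}\eta=O(\varepsilon)$. Since $\log(1-\sigma)$ is 1-Lipschitz, we also have $\lambda-\lambda^\star=O(\varepsilon)$. The constants do not depend on $j$ or $N$. For a sufficiently small fixed $\varepsilon$, the input to step $j$ therefore lies in $U$, which completes the induction.

We conclude that $\sqrt N|\hat\beta_1|\le\varepsilon\sqrt N\,r_0^{-(K-1)}$, and the right-hand side tends to zero. This event has vanishing probability, because $\sqrt N\hat\beta_1$ has a non-degenerate normal limit. $\square$
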